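# A cubic law for the cost of fast static density control of planar robotic swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-independent velocity field can bring a swarm of noisy robots to a prescribed density from every initial condition, without communication. We determine the cost of doing so quickly in the plane. Let $\mu$ be the diffusion coefficient, $\rho$ the equilibrium density, and $T$ the time needed to halve every initial relative error in $L^2(\rho)$. We prove that every bounded static field $\mathbf u$ on every bounded Lipschitz planar domain satisfies $1/T\le C\max\rho\,\big(\mu+\mu^{1/3}\|\mathbf u\|_{L^2}^{2/3}\big)$, where $C$ is an absolute constant. For piecewise smooth Lipschitz domains and smooth positive targets, we then show that this bound is sharp. Once $\mu\tau$ is below a threshold depending on the domain and the target, the least energy $\int|\mathbf u|^2$ that achieves $T\le\tau$ equals $\mu^{-1}(\tau\max\rho)^{-3}$ up to absolute factors. In the same regime, with constants depending on the domain and the target, the least gradient energy has order $\mu^{-2}\tau^{-4}$, and a time-periodic field needs only $\int|\mathbf u|^2=O(\tau^{-2})$.

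## I. Introduction

The members of a large robotic swarm are often too simple to exchange messages or to estimate the density around them. Mean-field models [2] offer a way to control them nonetheless. Each robot evaluates a stored velocity field at its own position, and the field is designed so that the resulting advection-diffusion equation converges to the target density.

Sinigaglia, Manzoni, Braghin, and Berman [1] compute such a field from a static Optimal Control Problem (OCP) that penalizes $\int|\mathbf u|^2$ and $\int|\nabla\mathbf u|^2$. A static field needs neither a clock nor the initial condition, but it can be slow. In their second test case, an obstacle separates two peaks of the target, and the static field converges two orders of magnitude more slowly than a time-varying field tailored to the initial density. This leaves open how fast the best static field can be, and how much of the delay is forced by the environment.

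Related questions arise in sampling and fluid mixing. Adding a circulation that preserves the equilibrium can accelerate convergence [3], and quantitative designs exist for Gaussian targets [4] and for exponentially mixing drifts [5]. In a planar domain, amplifying one fixed circulation gives only a bounded gain, because its stream function is conserved [6]. Cellular flows with shrinking cells avoid this obstruction [7]. For the uniform density on the torus, the estimates of Iyer and Zhou [8] give a convergence time $\tau$ with energy of order $\mu^{-3}\tau^{-5}$.

The known lower bounds that use only the energy express the time needed to cross the domain [9], and correspond to an energy of order $\tau^{-2}$. For mean exit times, steady planar flows attain that order [10]. Bruè, Coti Zelati, and Marconi [11] prove that a fixed, sufficiently regular planar flow dissipates at rate at most $C\mu^{1/3}$. Their constant depends on the flow, so their result does not constrain an optimization over flows. A bound in terms of the size of the stream function appears in [12].

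In this paper, we show that the exponent for planar domains is three. For a piecewise smooth Lipschitz domain and a smooth positive target $\rho$, the least energy $E(\tau)$ of a static field that halves every error within time $\tau$ satisfies
$$
\frac{c}{\mu\,\rho_{\max}^3\,\tau^3}\le E(\tau)\le\frac{C}{\mu\,\rho_{\max}^3\,\tau^3}
$$
when $\mu\tau$ is small enough. The constants are absolute. Obstacles, bottlenecks, and the shape of the target affect the threshold on $\mu\tau$, but below it they enter only through the peak density $\rho_{\max}$. The lower bound follows from an inequality valid for every bounded field with its own equilibrium, including the optimal controls of [1].

The exponent has a simple interpretation. A channel of width $\ell$ that fills a domain of unit size takes time $1/(U\ell)$ to travel at speed $U$, and time $\ell^2/\mu$ to cross by diffusion. Setting both times equal to $\tau$ gives $U^2=1/(\mu\tau^3)$.

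The main difficulty is to exclude all better designs, including multiscale ones. As in [6], we use the stream function as a slow observable, which forces it to be small. We then show that a small stream function creates a bottleneck somewhere in the domain. This step uses the coordinates and the Jacobian theorem of Alessandrini and Nesi [13]. Positivity of Jacobians was applied earlier to bound effective conductivities [14], and our use of an annulus that separates mass follows the conformal method for eigenvalue bounds [15]. The constructions borrow the averaging technique of kinetic theory [16] and the spanning-tree tours of coverage planning [17].

The paper is organized as follows. Section II formulates the OCP and proves the lower bound. Section III constructs fields that attain it. Section IV treats gradient penalties, speed limits, and time-periodic fields. Section V concludes.

## II. The Optimal Control Problem

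Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, whose holes represent obstacles. Each robot obeys $d\mathbf X=\mathbf u(\mathbf X)\,dt+\sqrt{2\mu}\,d\mathbf W$ with reflection at the boundary. The swarm density solves
$$
\partial_tq+\nabla\cdot(-\mu\nabla q+\mathbf uq)=0\ \text{ in }\Omega,\qquad(-\mu\nabla q+\mathbf uq)\cdot\mathbf n=0\ \text{ on }\partial\Omega. \tag{1}
$$
A *static field* is any $\mathbf u\in L^\infty(\Omega)^2$. It has a unique equilibrium probability density $\rho\in H^1(\Omega)$ [18], which lies between two positive constants by De Giorgi–Moser theory.

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\operatorname{Var}$ for the inner product, norm, and variance in $L^2(\rho)$. Define $P_t$ by $q(t)=\rho\,P_t(q(0)/\rho)$. This semigroup preserves positivity, constants, and means, so it is a contraction on $L^\infty$ and on $L^2(\rho)$. The *settling time* is
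$$
T(\mathbf u)=\min\big\{t:\ \|P_tf\|\le\tfrac12\|f\|\ \text{ whenever }\langle f,1\rangle=0\big\}.
$$
Thus the relative error $q/\rho-1$ is halved in each interval of length $T(\mathbf u)$, whatever disturbance caused it. For a given target $\rho$, we study the OCP
$$
E(\tau)=\inf\Big\{\int_\Omega|\mathbf u|^2:\ \mathbf u\text{ is static, has equilibrium }\rho,\text{ and }T(\mathbf u)\le\tau\Big\}. \tag{2}
$$

### A. Functional setting

Let $J$ be the counterclockwise rotation by $\pi/2$, and let $\nabla^\perp=J\nabla$. The equilibrium current $\mathbf j=\rho\mathbf u-\mu\nabla\rho$ is orthogonal to all gradients of $H^1(\Omega)$ functions. Its extension by zero is therefore divergence free in $\mathbb R^2$, and equals $\nabla^\perp\psi$ for some $\psi\in H^1_{\rm loc}(\mathbb R^2)$. Orthogonality to $\nabla(1/\rho)$ gives
$$
\int_\Omega|\mathbf u|^2=\int_\Omega\frac{|\nabla\psi|^2}{\rho^2}+\mu^2\int_\Omega|\nabla\log\rho|^2. \tag{3}
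$$
Set
$$
a_\psi(f,\phi)=\int_\Omega(\mu\rho\nabla f-f\nabla^\perp\psi)\cdot\nabla\phi,\qquad\mathcal D(f)=\mu\int_\Omega\rho|\nabla f|^2.
$$
For bounded real $f$, the weak form of (1) is $\frac d{dt}\langle P_tf,\phi\rangle+a_\psi(P_tf,\phi)=0$ for all $\phi\in H^1(\Omega)$. If also $f\in H^1$, then $a_\psi(f,f)=\mathcal D(f)$. Multiplying both $\mu$ and $\mathbf u$ by $\lambda>0$ preserves $\rho$ and divides $T$ by $\lambda$.

We call a real $2\times2$ matrix field *elliptic* if it is measurable and bounded and its symmetric part is uniformly positive definite. It need not be symmetric. We use three published results.

- **(R1)** (Bojarski; see [13, Secs. 1.1 and 1.3] and [19].) If $\sigma$ is elliptic on $\mathbb R^2$ and equals $I$ outside a compact set, there is a quasiconformal homeomorphism $F=(F_1,F_2)$ of $\mathbb R^2$ with $\nabla F_2=J\sigma\nabla F_1$. Such maps preserve null sets and $H^1_{\rm loc}$, and obey the chain rule and the change of variables formula.
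- **(R2)** [13, Theorem 1.10]. Let $\sigma$ be elliptic on a bounded convex open set $R$. If both components of $V:R\to\mathbb R^2$ solve $\nabla\cdot(\sigma\nabla V_i)=0$ and $V$ is the identity on $\partial R$, then $\det DV>0$ almost everywhere.
- **(R3)** [20, Theorem 1.3]. If $H$ is m-accretive on a Hilbert space and $\|(H+i\omega)f\|\ge\Psi\|f\|$ for all real $\omega$ and all $f$ in its domain, then $\|e^{-tH}\|\le e^{\pi/2-\Psi t}$.

### B. Cutoff functions with bounded flux

The first proposition is the main planar ingredient. Its constant does not depend on the ellipticity of $\sigma$.

**Proposition 1 (Cutoff in the plane).** *There is an absolute constant $C_0$ with the following property. Let $\sigma$ be elliptic on $\mathbb R^2$, equal to $I$ outside a compact set, with $\det\sigma\le2$. Let $\nu$ be a compactly supported, absolutely continuous probability measure. Then there is a compactly supported $h\in H^1(\mathbb R^2)$, with $0\le h\le1$ and variance at least $1/64$ under $\nu$, such that*
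$$
\Big|\int\sigma\nabla h\cdot\nabla\phi\Big|\le C_0\|\phi\|_\infty\qquad\forall\phi\in H^1_{\rm loc}\cap L^\infty. \tag{4}
$$

*Proof.* The conclusion is invariant under the change of variables $\xi=F(\mathbf x)$ from (R1). This change replaces $\sigma$ by $(DF\,\sigma\,DF^\top/\det DF)\circ F^{-1}$, which is elliptic and has the same determinant. We have $\det DF=\sigma\nabla F_1\cdot\nabla F_1$ and $\sigma\nabla F_1\cdot\nabla F_2=0$. Hence we may assume, as in [13, Sec. 3], that
$$
\sigma=\begin{pmatrix}1&b\\0&c\end{pmatrix},\qquad0<c\le2.
$$
In particular, $k_1=\xi_1$ solves $\nabla\cdot(\sigma\nabla k_1)=0$ in the plane.

Let $m(r)$ be the supremum of $\nu$ over closed axis-parallel squares of side $2r$. It tends to $0$ as $r\to0$, equals $1$ for large $r$, and satisfies $m(2r)\le4m(r)$. Take the largest $r\in2^{\mathbb Z}$ with $m(r)\le1/8$. Then $m(r)>1/32$ and $m(2r)\le1/2$. After a translation,
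$$
\nu([-r,r]^2)\ge\tfrac1{32},\qquad\nu\big(\mathbb R^2\setminus[-2r,2r]^2\big)\ge\tfrac12. \tag{5}
$$

Let $R_+=(-2r,2r)\times(r,2r)$ and $R_-=-R_+$. Set $k_2=\xi_2$ outside these rectangles. Inside each, let $k_2$ solve $\nabla\cdot(\sigma\nabla k_2)=0$ with boundary values $\xi_2$. Applying (R2) to $(k_1,k_2)$ gives $\partial_2k_2>0$ almost everywhere in $R_\pm$. Testing the equation with $k_2-\xi_2$, we obtain
$$
\int_{R_\pm}\sigma\nabla k_2\cdot\nabla k_2=\int_{R_\pm}c\,\partial_2k_2\le2\int_{R_\pm}\partial_2k_2=2|R_\pm|. \tag{6}
$$

Fix $\theta\in C_c^\infty(-2,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$. Put $G(t_1,t_2)=\theta(t_1/r)\theta(t_2/r)$ and $h=G(k_1,k_2)$. Then $h$ equals $1$ and $0$, respectively, on the two sets in (5). Its variance is at least the product of their masses, hence at least $1/64$.

Write $G_i$ and $G_{il}$ for the derivatives of $G$ evaluated at $(k_1,k_2)$. The chain rule gives
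$$
\int\sigma\nabla h\cdot\nabla\phi=\sum_i\int\sigma\nabla k_i\cdot\nabla(G_i\phi)-\sum_{i,l}\int\phi\,G_{il}\,\sigma\nabla k_i\cdot\nabla k_l.
$$
The first sum vanishes, since $G_1\phi$ has compact support and $G_2\phi$ vanishes outside $R_+\cup R_-$. Because $G_{il}$ is symmetric, only the symmetric part of $\sigma$ enters the second sum. That sum is therefore bounded by
$$
\frac{C\|\phi\|_\infty}{r^2}\int_{[-2r,2r]^2}\big(1+\sigma\nabla k_2\cdot\nabla k_2\big).
$$
By (6) and $c\le2$, the integral is at most $48r^2$. ∎

**Proposition 2 (Cutoff in the domain).** *Let $\psi\in H^1_{\rm loc}(\mathbb R^2)$ have zero gradient outside $\Omega$. Suppose that $|\psi|\le M$ and $\mu\rho_{\max}\le M$. Then there is $h\in H^1(\Omega)$ with $0\le h\le1$, $\operatorname{Var}h\ge1/64$, $\mathcal D(h)\le C_0M$, and*
$$
|a_\psi(\phi,h)|\le C_0M\|\phi\|_\infty\qquad\forall\phi\in H^1(\Omega)\cap L^\infty(\Omega).
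$$

*Proof.* Take an open disc $\mathcal B\supset\overline\Omega$ and $0<\delta<M$. Let $b_\delta=\mu\rho$ in $\Omega$ and $b_\delta=\delta$ in $\mathcal B\setminus\Omega$. Apply Proposition 1 with $\nu=\rho\,d\mathbf x$, and with $\sigma=(b_\delta I-\psi J)/M$ in $\mathcal B$ and $\sigma=I$ elsewhere. Taking $\phi$ equal to the resulting function $h_\delta$ in (4) gives $\int_{\mathcal B}b_\delta|\nabla h_\delta|^2\le C_0M$.

Extend a given $\phi$ to $H_0^1(\mathcal B)$ without increasing its supremum norm. Since $\int\nabla^\perp h_\delta\cdot\nabla(\psi\phi)=0$, inequality (4) becomes
$$
\Big|a_\psi(\phi,h_\delta)+\delta\int_{\mathcal B\setminus\Omega}\nabla h_\delta\cdot\nabla\phi\Big|\le C_0M\|\phi\|_\infty.
$$
The second term is $O(\sqrt\delta)$. Along a sequence $\delta\to0$, the functions $h_\delta$ converge weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. The limit has all the stated properties. ∎

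### C. The speed limit

**Theorem 1 (Speed limit for static fields).** *There is an absolute constant $C$ such that every static field on every bounded connected Lipschitz planar domain satisfies*
$$
\frac1{T(\mathbf u)}\le C\Big[\mu\rho_{\max}+\Big(\mu\int_\Omega\rho|\mathbf j|^2\Big)^{1/3}\Big]\le C\rho_{\max}\Big[\mu+\Big(\mu\int_\Omega|\mathbf u|^2\Big)^{1/3}\Big]. \tag{7}
$$

*Proof.* The second inequality follows from (3). For the first, write $T=T(\mathbf u)$ and $D=\mathcal D(\psi)=\mu\int\rho|\mathbf j|^2$. Normalize $\psi$ so that $\langle\psi,1\rangle=0$.

Given $v\in H^1\cap L^\infty$, let $v_0=v-\langle v,1\rangle$ and $g=\int_0^TP_tv_0\,dt$. Integrating the weak form in time gives $a_\psi(g,\phi)=\langle v_0-P_Tv_0,\phi\rangle$. Taking $\phi=v$ and $\phi=g$, and using contractivity, we get
$$
\tfrac12\operatorname{Var}v\le a_\psi(g,v),\qquad\mathcal D(g)\le\tfrac32T\operatorname{Var}v,\qquad\|g\|_\infty\le T\|v_0\|_\infty. \tag{8}
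$$

First take $v=\psi_M$, the truncation of $\psi$ to $[-M,M]$. Since $\nabla^\perp\psi\cdot\nabla v=0$, we have $a_\psi(g,v)\le\sqrt{\mathcal D(g)D}$. Then (8) gives $\operatorname{Var}\psi_M\le6TD$. Letting $M\to\infty$ yields
$$
\|\psi\|^2\le6TD. \tag{9}
$$

Now fix $M=2^{-10}/(C_0T)$. If $M<\mu\rho_{\max}$, then (7) holds. Otherwise, let $h$ be given by Proposition 2 for $\psi_M$, and set
$$
\chi=(1-|\psi|/M)_+,\qquad v=\chi h,\qquad\kappa=\sqrt{TD}/M.
$$
By (9), $\|v-h\|\le\|\psi\|/M\le\sqrt6\,\kappa$. Also $\mathcal D(\chi)\le D/M^2$.

Let $g$ correspond to this $v$ in (8). Since $0\le v\le1$, we have $\|g\|_\infty\le T$ and $\mathcal D(g)\le T$. The identities $\nabla^\perp\psi\cdot\nabla\chi=0$ and $\chi\nabla\psi=\chi\nabla\psi_M$ give
$$
a_\psi(g,v)=a_{\psi_M}(\chi g,h)+\mu\int_\Omega\rho\,(h\nabla g-g\nabla h)\cdot\nabla\chi.
$$
Consequently,
$$
\tfrac12\big(\tfrac18-\sqrt6\,\kappa\big)_+^2\le\tfrac12\operatorname{Var}v\le C_0MT+\frac{\sqrt D}M\big(\sqrt T+T\sqrt{C_0M}\big)\le2^{-10}+2\kappa.
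$$
If $\kappa\le2^{-12}$, the left side is at least $2^{-9}$, which is impossible. Hence $\kappa>2^{-12}$, that is, $D>2^{-44}C_0^{-2}T^{-3}$. ∎

**Remark 1 (Exponential rates).** An estimate $\|P_tf\|\le Ke^{-\gamma t}\|f\|$ on zero-mean functions implies $\gamma\le\log(2K)/T$. Thus (7) bounds every exponential rate that holds with a prescribed overshoot $K$. We make no claim about the spectral gap when the overshoot is unrestricted.

## III. Construction of Order-Optimal Controls

From here on, the target $\rho\in C^\infty(\overline\Omega)$ is a positive probability density. If $\psi$ is Lipschitz on $\mathbb R^2$ and vanishes outside $\Omega$, then
$$
\mathbf u_\psi=(\mu\nabla\rho+\nabla^\perp\psi)/\rho
$$
is a static field with equilibrium $\rho$. On complex zero-mean functions, $P_t=e^{-tH}$ with $H$ m-accretive. If $\|f\|=1$ and $\|(H+i\omega)f\|\le\eta^2$, then testing with $f$ and with any $\phi\in H^1(\Omega)$ gives
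$$
\mathcal D(f)\le\eta^2,\qquad\Big|i\omega\langle f,\phi\rangle+\int_\Omega\bar\phi\,\nabla^\perp\psi\cdot\nabla f\Big|\le\eta\,\mathcal D(\phi)^{1/2}+\eta^2\|\phi\|. \tag{10}
$$
By (R3), the settling time is bounded once we show that (10) is impossible for small $\eta$.

### A. Mass-preserving charts

In this section, the Lipschitz boundary $\partial\Omega$ consists of finitely many smooth closed arcs. Let $Q=(0,1)^2$, with coordinates $(x,y)$. A *chart* is an orientation-preserving homeomorphism $\Phi$ from $Q$ onto an open subset of $\Omega$ that carries Lebesgue measure to $\rho\,d\mathbf x$. We require $\Phi$ and $\Phi^{-1}$ to be locally Lipschitz with bounded derivatives.

We identify functions on $\Omega$ with their pullbacks. With $B=(D\Phi^\top D\Phi)^{-1}$,
$$
\|f\|^2=\int_Q|f|^2,\qquad\mathcal D(f)=\mu\int_QB\nabla f\cdot\nabla\bar f,
$$
and the integral $\int\bar\phi\,\nabla^\perp\psi\cdot\nabla f$ keeps its form. A Lipschitz function on $Q$ that vanishes on $\partial Q$ defines a Lipschitz function on $\mathbb R^2$ that vanishes outside $\Phi(Q)$.

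The robots will move along the lines $y=\text{const}$. The next proposition squeezes these lines together near the peak of $\rho$, where a given current is cheapest by (3).

**Proposition 3 (A chart adapted to the peak).** *There are $N,K\ge1$, depending only on $\Omega$ and $\rho$, such that for every $\delta>0$ some chart has the following properties. With $\hat B=N^{-2}B$ and $A(y)=\int_0^1\hat B_{22}(x,y)\,dx$,*
$$
K^{-1}I\le\hat B\le KI,\quad\int_0^1A\le2,\quad\big|\{A<\tfrac12\}\big|\le\delta,\quad\int_Q\frac{\hat B_{22}}{\rho^3}\le\frac9{\rho_{\max}^3}. \tag{11}
$$

*Proof.* Triangulate $\overline\Omega$ by finitely many smooth curved triangles, with an edge $e$ contained in $\Omega\cap\{\rho>\rho_{\max}/2\}$. The dual graph has a spanning tree that does not cross $e$, because the triangles around an endpoint of $e$ form a cycle. Gluing the triangles only along the edges crossed by this tree produces a triangulated disc with a copy of $e$ on its boundary.

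Identify this disc piecewise linearly with $\overline Q$, so that this copy of $e$ is the left side. We obtain an orientation-preserving map $\Phi_0:\overline Q\to\overline\Omega$ that is injective on $Q$ and is a diffeomorphism on each closed triangle of a triangulation of $\overline Q$. After moving vertices slightly, the only horizontal edges lie on the top and bottom sides.

The density $w=(\rho\circ\Phi_0)\det D\Phi_0$ lies between positive constants and is smooth on each triangle. Since no interior edge is horizontal, $W(x,y)=\int_0^xw(t,y)\,dt$ is Lipschitz. The Knothe map
$$
\Gamma(x,y)=\Big(\frac{W(x,y)}{W(1,y)},\ \int_0^yW(1,t)\,dt\Big)
$$
is thus a bi-Lipschitz map of $\overline Q$ onto itself. It has Jacobian $w$ and preserves the left side. Hence $\Phi_1=\Phi_0\circ\Gamma^{-1}$ is a chart in which $\rho\ge\rho_{\max}/2$ on some strip $\Sigma=(0,m)\times(0,1)$. Denote its matrix by $B^1$.

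For $\zeta\in C_c^\infty(\Sigma)$ and $\alpha>0$, let $\Theta$ be the time-one map of the field $-\nabla^\perp\big(\alpha^2N\zeta\cos(x/\alpha)\big)$. It preserves area. For fixed $N$ and $\zeta$, it moves $x$ by $O(\alpha^2)$ and $y$ by $O(\alpha)$, and the linearized flow gives
$$
D\Theta=\begin{pmatrix}1&0\\N\zeta\cos(x/\alpha)&1\end{pmatrix}+O(\alpha). \tag{12}
$$
For the chart $\Phi=\Phi_1\circ\Theta^{-1}$, it follows that
$$
B_{22}\circ\Theta=B^1_{22}+2N\zeta B^1_{12}\cos(x/\alpha)+N^2\zeta^2B^1_{11}\cos^2(x/\alpha)+O(\alpha).
$$
As $\alpha\to0$, composition with $\Theta^{-1}$ changes the right side by $o(1)$ in $L^1(Q)$. By the Riemann–Lebesgue lemma, $A$ converges in $L^1(0,1)$ to $\int_0^1\big(N^{-2}B^1_{22}+\frac12\zeta^2B^1_{11}\big)dx$.

Next let $\zeta$ converge boundedly and almost everywhere to $(2/(mB^1_{11}))^{1/2}\mathbf 1_\Sigma$. In the iterated limit,
$$
A\to1+N^{-2}\int_0^1B^1_{22}\,dx,\qquad\int_Q\frac{\hat B_{22}}{\rho^3}\to\frac1m\int_\Sigma\rho^{-3}+N^{-2}\int_Q\frac{B^1_{22}}{\rho^3}.
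$$
Since $m^{-1}\int_\Sigma\rho^{-3}\le8\rho_{\max}^{-3}$, one large $N$ gives the last three conditions in (11) for every $\delta$, with suitable $\zeta$ and $\alpha$. By (12), the first condition holds for small $\alpha$ with $K$ depending only on $B^1$, $N$, and the uniform bound on $\zeta$. In particular, $K$ does not depend on $\delta$. ∎

### B. The serpentine field

For a large even $n$, divide $Q$ into $n^2$ equal cells. Join their centers by the closed polygon that traverses the rows from bottom to top, alternately rightward and leftward, in columns $2,\dots,n$, and returns down column $1$. Define
$$
d=\tfrac12+n\cdot(\text{signed }\ell^\infty\text{ distance to the polygon, positive inside}).
$$
Then $0\le d\le1$, and $d=0$ on $\partial Q$. Each level $d\in(0,1)$ is a parallel polygon of length $L(d)=n+(4-8d)/n$.

Let $s\in\mathbb T=\mathbb R/\mathbb Z$ be arclength along this polygon, measured from the entrance to the first row and divided by $L(d)$. Let $z=n^{-1}\int_0^dL$. The coordinates $(s,z)$ map $\{0<d<1\}$ onto the cylinder $\mathcal C=\mathbb T\times(0,1)$, and preserve area and orientation.

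At each turn, the arclength differs from that of the central polygon by $\pm(1-2d)/n$. The net number of left turns always lies between $0$ and $4$. Therefore
$$
|\nabla s|\le C/n,\qquad|\nabla z|\le Cn. \tag{13}
$$
Outside columns $1$, $2$, and $n$, we also have
$$
s=y+O(1/n),\qquad z=\operatorname{dist}(ny,2\mathbb Z)+O(n^{-2}),\qquad n^{-1}\nabla z=\varsigma_n\mathbf e_2+O(n^{-2}), \tag{14}
$$
where $\varsigma_n$ equals $1$ on odd rows and $-1$ on even rows. We choose $\psi=-z^2/2$, so that $\nabla^\perp\psi\cdot\nabla f=z\,\partial_sf$ on $Q$.

**Theorem 2 (Cubic law).** *There are absolute constants $c,C>0$ with the following property. For every bounded connected piecewise smooth Lipschitz domain $\Omega\subset\mathbb R^2$ and every positive probability density $\rho\in C^\infty(\overline\Omega)$, there is $\varepsilon_0>0$ such that*
$$
\frac c{\mu\rho_{\max}^3\tau^3}\le E(\tau)\le\frac C{\mu\rho_{\max}^3\tau^3}\qquad\text{whenever }\mu\tau\le\varepsilon_0.
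$$
*The upper bound is achieved by smooth fields.*

*Proof.* The lower bound follows from (7) once $\mu\tau\rho_{\max}$ is small.

For the upper bound, let $\eta\in(0,1)$ be an absolute constant, to be fixed in Step 3. Take a chart from Proposition 3, with $\delta=\delta(K,\eta)$ to be fixed in Step 1. Use the serpentine field with $\mu=\mu_n:=(Nn)^{-2}$. Since the coordinates preserve area, (13) gives
$$
\mathcal D(\phi)=n^{-2}\int_Q\hat B\nabla\phi\cdot\nabla\bar\phi\ \asymp\ \|\partial_z\phi\|^2+n^{-4}\|\partial_s\phi\|^2, \tag{15}
$$
with constants depending only on $K$. Every $\phi\in H^1_0(\mathcal C)$ is admissible in (10).

We claim that $\|(H+i\omega)f\|\ge\eta^2\|f\|$ for all $\omega$ and $f$ when $n$ is large. Otherwise, along a sequence $n\to\infty$, there are real $\omega_n$ and zero-mean $f_n$ of norm one that satisfy (10).

*Step 1: Compactness.* Expand $f_n=\sum_kf_{n,k}(z)e^{2\pi iks}$. Put $W_k(z)=\omega_n+2\pi kz$ and $\lambda_k=|\omega_n|+2\pi|k|$. Given $\Lambda>1$, let $\gamma=\Lambda^{-1/3}$. For $\lambda_k\ge\Lambda$, define
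$$
\chi_k=\min\Big\{1,\frac z\gamma,\frac{1-z}\gamma\Big\}\,\frac{W_k}{\max\{|W_k|,\gamma\lambda_k\}}.
$$
Then $|\chi_k|\le1$, $|\chi_k'|\le2/\gamma$, and $\chi_kW_k\ge0$. Moreover, $\chi_kW_k\ge\gamma\Lambda$ outside a set $Z_k\subset(0,1)$ of measure at most $C\gamma$.

Test (10) with $\phi=\sum_{\lambda_k\ge\Lambda}\chi_kf_{n,k}e^{2\pi iks}$. By (15), $\mathcal D(\phi)^{1/2}\le C_K/\gamma$, so
$$
\gamma\Lambda\sum_{\lambda_k\ge\Lambda}\int_{(0,1)\setminus Z_k}|f_{n,k}|^2\le C_K/\gamma.
$$
The sets $Z_k$ contribute at most $C\gamma\sum_k\|f_{n,k}\|_{H^1(0,1)}^2\le C_K\gamma$ to the squared norm. Hence
$$
\sum_{\lambda_k\ge\Lambda}\|f_{n,k}\|_{L^2(0,1)}^2\le C_K\Lambda^{-1/3}. \tag{16}
$$
Since $\|f_n\|=1$, this bounds $\omega_n$. Together with the bound on $\partial_zf_n$, it gives a subsequence along which $\omega_n\to\omega$ and $f_n\to f$ strongly in $L^2(\mathcal C)$. The limit has norm one, mean zero, and $\partial_zf\in L^2$.

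Splitting the Fourier series at $\Lambda$ also shows that
$$
\int_{\{A<1/2\}\times(0,1)}|f|^2\le2C_K\Lambda^{-1/3}+2(\Lambda+1)\delta\le\eta^2, \tag{17}
$$
provided $\Lambda$ and then $\delta$ are chosen in terms of $K$ and $\eta$ alone.

*Step 2: The limit is nearly constant across the channel.* Take $\phi\in C_c^\infty((0,1)^2)$ and $\boldsymbol\xi\in C_c^\infty(Q)^2$. On $Q$, put $\phi_n=\phi(y,z(x,y))$. For large $n$, the field $\varsigma_n\phi_n\boldsymbol\xi$ is Lipschitz, and (14) gives
$$
n^{-1}\nabla\cdot(\varsigma_n\phi_n\boldsymbol\xi)=\xi_2\,(\partial_z\phi)(y,z)+O(1/n).
$$
By (14), the law of $(x,y,s,z)$ under Lebesgue measure on $Q$ converges to that of $(x,y,y,z)$ with $x,y,z$ independent and uniform. The pair $(s,z)$ is exactly uniform, so we may approximate $f$ by continuous functions when passing to the limit. Integration by parts and strong convergence yield
$$
\lim_{n\to\infty}\frac1n\int_Q\varsigma_n\phi_n\,\boldsymbol\xi\cdot\nabla f_n=\int_{(0,1)^3}\xi_2(x,y)\,\phi(y,z)\,\partial_zf(y,z)\,dx\,dy\,dz.
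$$
Since $\nabla f_n/n$ is bounded in $L^2(Q)$, this extends to all $\boldsymbol\xi\in L^2(Q)^2$. Choose $\boldsymbol\xi=\hat B\mathbf e_2$. The Cauchy–Schwarz inequality for $\hat B$ and the bound $\mathcal D(f_n)\le\eta^2$ give
$$
\Big|\int_{\mathcal C}A\,\phi\,\partial_zf\Big|\le\eta\Big(\int_{\mathcal C}A|\phi|^2\Big)^{1/2},
$$
where $A=A(s)$. Thus $\int_{\mathcal C}A|\partial_zf|^2\le\eta^2$. Write $f=g(s)+w$ with $g=\int_0^1f\,dz$. Poincaré's inequality in $z$ on $\{A\ge1/2\}$, together with (17), gives $\|w\|^2\le2\eta^2$.

*Step 3: The limit is nearly constant along the channel.* Test (10) with $\phi=b(z)e^{2\pi iks}$, where $b\in C_c^\infty(0,1)$ is real. By (11), (13), and (14), $\limsup\mathcal D(\phi)\le2\|b'\|_\infty^2$. Therefore the Fourier coefficients of $g$ and $w$ satisfy
$$
\Big|\int_0^1(\omega+2\pi kz)\,(g_k+w_k(z))\,b(z)\,dz\Big|\le C_b\,\eta,
$$
where $C_b$ depends only on $b$. Use two fixed functions $b$ whose moments $(\int b,\int zb)$ are $(1,0)$ and $(0,1)$. Adding the resulting inequalities and dividing by $|\omega|+2\pi|k|$ gives
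$$
|g_k|\le C\|w_k\|_{L^2(0,1)}+C\eta/|k|\qquad(k\ne0).
$$
Also $g_0=0$. Hence $1=\|f\|\le C_1\eta$ with $C_1\ge1$ absolute. The choice $\eta=1/(2C_1)$ gives a contradiction and proves the claim.

*Step 4: Cost and rescaling.* By (R3), $P_{T_0}$ has norm at most $1/4$ on zero-mean functions, where $T_0=3/\eta^2$ is absolute. By (3), (11), (13), and (14),
$$
\mu_n\int_\Omega|\mathbf u_\psi|^2\le9\rho_{\max}^{-3}+o(1).
$$

Approximate $\psi$ by $\psi'\in C_c^\infty(\Omega)$, both uniformly and in $H^1$. The difference of the transport terms can be written as $-\int(\psi-\psi')\nabla^\perp\phi\cdot\nabla f$. The energy estimate for the difference of two solutions then shows that $P_t$ changes in norm by at most $\|\psi-\psi'\|_\infty/(2\mu_n\min\rho)$. Thus, for large even $n$, there is a smooth field with $T\le T_0$ and energy at most $10\rho_{\max}^{-3}/\mu_n$.

Given $\mu$ and $\tau$ with $\mu\tau$ small, choose an even $n$ with $\mu\tau/(4T_0)\le\mu_n\le\mu\tau/T_0$. Multiply the field by $\mu/\mu_n$. At diffusivity $\mu$, its settling time is at most $\tau$, and its energy is at most
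$$
\frac{10\mu^2}{\rho_{\max}^3\mu_n^3}\le\frac{640\,T_0^3}{\mu\rho_{\max}^3\tau^3}.\qquad∎
$$

## IV. Regularized and Time-Varying Controls

In this section, constants may depend on $\Omega$ and $\rho$, but not on $\mu$ or $\tau$.

### A. Gradient penalties and speed limits

Real robots have bounded speed and cannot follow rapidly varying commands. A second construction gives the optimal order under these constraints.

**Theorem 3 (Cost in Sobolev norms).** *Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain and $\rho\in C^\infty(\overline\Omega)$ a positive probability density. Fix an integer $k\ge0$ and $p\in[2,\infty]$. For sufficiently small $\mu\tau$,*
$$
\inf\|\mathbf u\|_{W^{k,p}(\Omega)}\asymp\tau^{-1}(\mu\tau)^{-(k+1)/2},
$$
*where the infimum is over the fields admissible in (2), and the constants and the threshold may also depend on $k$ and $p$. One family of smooth fields attains this order for all $k$ and $p$.*

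*Proof.* For an admissible field, (7) and (9) give
$$
\|\mathbf j\|_{L^2}\ge c\,\tau^{-1}(\mu\tau)^{-1/2},\qquad\|\psi\|_{L^2}\le C\sqrt{\mu\tau}\,\|\mathbf j\|_{L^2}.
$$
The interpolation inequality $\|\psi\|_{H^1}^{k+1}\le C\|\psi\|_{L^2}^k\|\psi\|_{H^{k+1}}$ then yields
$$
\|\mathbf j\|_{H^k}\ge c(\mu\tau)^{-k/2}\|\mathbf j\|_{L^2}. \tag{18}
$$
Since $\|\mathbf j\|_{H^k}\le C(\|\mathbf u\|_{W^{k,p}}+\mu)$, the lower bound follows.

For the upper bound, take $\mu=\ell^2$ with $\ell$ small. A Lipschitz domain contains an edge-connected family of grid squares of side $\ell$ that comes within $C\ell$ of each of its points. To obtain one, push $\Omega$ inward for time $C\ell$ along a smooth field transverse to $\partial\Omega$, and take the squares that meet the image.

Join the centers of these squares by a spanning tree. Take the boundary of its $\ell/4$-neighborhood in the maximum norm, and round the corners with a fixed smooth template at scale $\ell$. This gives a Jordan curve of length comparable to $1/\ell$, with an embedded tube of half-width $c\ell$.

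In the tube, let $s\in\mathbb T$ be normalized arclength, and let $z\in(-1,1)$ be the normalized signed distance, positive inside. Area is comparable to $ds\,dz$, and $|\nabla s|\le C\ell$. Set $\psi=G(z)$, extended by constants, where $G$ is smooth and nondecreasing, $G=0$ for $z\le0$, and $G=1$ for $z\ge1/2$. Then $\psi\in C_c^\infty(\Omega)$ and $\|\mathbf u_\psi\|_{W^{k,\infty}}\le C_k\ell^{-k-1}$.

Suppose that a zero-mean $f$ of norm one satisfies (10) with $\eta$ small. Cut the tube into segments $Y_i$ of length comparable to $\ell$, and let $c_i$ be the average of $f$ on $Y_i$. The $C\ell$-neighborhoods $U_i$ of these segments in $\Omega$ cover $\Omega$ with bounded overlap. The local Poincaré inequality gives
$$
\sum_i\int_{U_i}|f-c_i|^2\le C\ell^2\|\nabla f\|^2\le C\eta^2. \tag{19}
$$
In particular, $\ell^2\sum_i|c_i|^2\asymp1$.

Choose bumps $0\le b_i\le1$ supported in $Y_i\cap\{z<0\}$, with $\int b_i\asymp\ell^2$ and $|\nabla b_i|\le C/\ell$. For $\phi=\sum_ic_ib_i$, the transport term in (10) vanishes. Moreover, $\mathcal D(\phi)+\|\phi\|^2\le C$, and (19) gives $|\langle f,\phi\rangle|\ge c$. Hence $|\omega|\le C\eta$.

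Next test (10) with $b(z)\theta(s)$, where $b\in C_c^\infty(-1,1)$ equals $1$ on $[0,1/2]$. For $g(s)=\int fG'(z)\,dz$, we obtain
$$
\Big|\int_{\mathbb T}g\,\bar\theta'\Big|\le C\eta\|\theta\|_{H^1(\mathbb T)}.
$$
Thus $g$ is within $C\eta$ of a constant $c_*$ in $L^2(\mathbb T)$. By (19), it is also within $C\eta$ of the step function with values $c_i$. Therefore $\ell^2\sum_i|c_i-c_*|^2\le C\eta^2$, and (19) gives $1\le\|f-c_*\|\le C\eta$.

So $\eta$ is bounded below, and (R3) gives $T\le T_1$ with $T_1$ independent of $\ell$. For general $\mu$ and $\tau$, take $\ell^2=\mu\tau/T_1$ and multiply the field by $T_1/\tau$. ∎

**Remark 2 (Two design rules).** For small $\mu\tau$, (18) with $k=1$ shows that the gradient dominates the $H^1$ norm of every admissible field. Hence the regularized control cost of [1] satisfies
$$
\inf\int_\Omega\big(\beta|\mathbf u|^2+\beta_g|\nabla\mathbf u|^2\big)\asymp\frac\beta{\mu\tau^3}+\frac{\beta_g}{\mu^2\tau^4},
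$$
uniformly in the weights $\beta,\beta_g>0$. The case $k=0$, $p=\infty$ shows that, under a speed limit $U$ with $U/\mu$ large, the best static settling time has order $\mu^{-1/3}U^{-2/3}$. At a fixed speed limit, it diverges as the noise tends to zero.

### B. Comparison with time-periodic fields

The following comparison shows that the cubic cost is caused by time independence. It is not a price for ignoring the initial condition.

**Proposition 4 (Periodic switching).** *Under the assumptions of Theorem 2, and for small $\mu\tau$, there is a field with $\|\mathbf u\|_\infty\le C/\tau$ that halves every relative error in $L^2(\rho)$ in every time interval of length $\tau$. It alternates periodically between two static fields with equilibrium $\rho$.*

*Proof.* Fix a chart, let $\mu=n^{-2}$, and divide $Q$ into $n^2$ cells. Let $G\not\equiv0$ be smooth and $1$-periodic, with support in $(0,1/2)$ modulo $1$. Put $e(x)=\min\{1,nx,n(1-x)\}$. Use the stream function $n^{-1}G(ny)e(x)$ for $0<t<1$ and $n^{-1}G(nx)e(y)$ for $1<t<2$, and repeat. Both fields are bounded uniformly in $n$.

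Let $f$ be a zero-mean solution with $\|f(0)\|=1$, and set
$$
\eta^2=\int_0^2\mathcal D(f)\,dt=\tfrac12\big(1-\|f(2)\|^2\big).
$$
Both stream functions vanish on one quarter of each cell. Average $f$ against a rescaled bump supported in that quarter, and let $g(t)$ be the resulting step function on $Q$. Poincaré's inequality and the weak form give $\|f-g\|^2+\|\partial_tg\|^2\le C\mathcal D(f)$. Hence $f$ is within $C\eta$ of $g(0)$ in $L^2((0,2)\times Q)$.

Test the equation with $b(t)G'(ny)\theta(x,y)$. Here $b\in C_c^\infty(0,1)$ is fixed with $\int b=1$, and $\theta$ is independent of $y$ within each row and vanishes in the first and last columns. Replacing $f$ by $g(0)$ in the time-derivative and transport terms gives
$$
\Big|\int_Qg(0)\,\partial_x\theta\Big|\le C\eta\|\partial_x\theta\|.
$$
Thus, on $(1/n,1-1/n)^2$, the function $g(0)$ is within $C\eta$ of a function of $y$ alone. The second half-period gives the same statement for $x$. So $g(0)$, and hence $f$, is within $C\eta$ of a constant there. Poincaré's inequality on blocks of $2\times2$ cells extends this estimate for $f$ to $(0,2)\times Q$.

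Since $f$ has zero mean and nonincreasing norm, $\|f(2)\|^2\le C(1-\|f(2)\|^2)$. A fixed number of periods therefore halves the error. Rescaling as in Theorem 2 completes the proof. ∎

## V. Conclusions

We have proved a speed limit for every bounded static velocity field in a bounded Lipschitz planar domain. For piecewise smooth domains and smooth positive targets, it is attained up to absolute constants at short settling times. In that regime the least control energy is cubic in the required rate and, up to those constants, depends on the task only through the peak density. Periodic switching lowers the energy to at most quadratic order, so a shared clock is worth a factor of order at least $1/(\mu\tau)$.

Several questions remain. We have not quantified the threshold $\varepsilon_0$, which carries the dependence on narrow passages and on regions of low target density. We also do not know whether $\mu\rho_{\max}^3\tau^3E(\tau)$ converges to a universal number as $\mu\tau\to0$. Finally, the constructions use lanes that narrow like $\sqrt{\mu\tau}$, and their implementation will require an analysis of localization errors and of finite robot size.
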